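\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Converses for Short-Message Private Information Retrieval with Side Information and Any Number of Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Private Information Retrieval (PIR) with side information when the messages are short. Each of $N$ non-colluding servers stores $K$ messages of $L\le N-1$ symbols over $\F_q$. A user who knows $M$ messages retrieves another one, in one round and without error, and hides only its index. The best known $\F_q$-linear scheme, due to Wang, Heidarzadeh and Sprintson, contacts just $L+1$ servers. We ask whether the idle servers can be put to use, allowing arbitrary nonlinear answers.

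We prove three converses that do not depend on $N$. First, if the download is the expected number of $\F_q$-symbols and each query fixes the length of its answer, that scheme is optimal for all parameters. Second, if the download is the entropy of the answers, then $B$-bit messages cost at least $(B+1)(1-(4/5)^{K/(M+1)})$ bits. For $q=2$ and every fixed $L$, the capacity therefore tends to $L/(L+1)$ as $K/(M+1)$ grows. Third, we find the exact capacity under the entropy measure when $q=2$, $M+1$ divides $K$, and $L$ is either $1$ or at least a large absolute constant. This rests on a new sharp entropy inequality. All three results include classical PIR as the case $M=0$.
\end{abstract}

\section{Introduction}

In Private Information Retrieval (PIR), a user downloads one of $K$ messages from $N$ servers without telling any server which one~\cite{CKGS}. For long messages, Sun and Jafar~\cite{SJ} showed that the best download rate is $(1+1/N+\dots+1/N^{K-1})^{-1}$. Every additional server raises this rate, and the overhead of privacy vanishes as $N$ grows.

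Less is known for short messages. One extra bit of download suffices when there are enough servers~\cite{SRR}, and the optimal \emph{worst-case} download is understood~\cite{BEP,SJlen}. For the \emph{expected} download, Tian \emph{et al.}~\cite{TSC} attained the Sun--Jafar rate with messages of $N-1$ symbols. They showed that no shorter messages attain it within the class of uniformly decomposable codes; see~\cite{DPKK} for colluding servers. These results do not determine the best rate below that length.

PIR with side information (PIR-SI), in which the user already holds $M$ of the messages, was introduced by Kadhe \emph{et al.}~\cite{Kadhe}. Its variants include private side information~\cite{CWJ,EH} and leaky privacy~\cite{HB}. Here only the index of the demand has to be hidden.

The closest work is that of Wang, Heidarzadeh and Sprintson~\cite{WHS}. They asked for the capacity of PIR-SI as a function of the sub-packetization level $L$ and the field size $q$, in the range $1\le L\le N-1$. For $L=N-1$ they gave a randomized scheme that refutes a converse claimed in~\cite{LG}. For $L<N-1$ they ran the same scheme on $L+1$ servers and ignored the others, obtaining a rate $R_L$. They left open the problem of finding a nontrivial upper bound.

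A matching bound has to be independent of $N$, so it cannot follow from an argument that is insensitive to the message length. There is a second difficulty. The download in~\cite{WHS} is the entropy of the answers given the queries. A nonlinear answer may then cost a small fraction of a bit, and a scheme may collect very many such answers. Non-uniform answers are known to help in related problems~\cite{SJmulti,FIKW}.

Our contributions are as follows. All of them allow nonlinear answers and any $N\ge L+1$. First, we show that $R_L$ is optimal for all $K,M,L,q$ when the download is counted in $\F_q$-symbols and queries fix the answer lengths, as in~\cite{TSC}. This also settles the question of~\cite{WHS} for linear schemes. Second, we show that under the entropy measure privacy still costs one full bit in the limit of large $K/(M+1)$. For $q=2$ this gives the asymptotic capacity for every $L$. Third, we show that $R_L$ is exactly the capacity under the entropy measure when $q=2$, $M+1$ divides $K$, and $L=1$ or $L$ is sufficiently large.

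\section{Problem Setup}

We write $[i]=\{1,\dots,i\}$ and $z_+=\max(z,0)$. Logarithms are to base $2$, $h$ is the binary entropy function, and $\KL$ is relative entropy. We will use $h(p)\ge 4p(1-p)$ and $\log z\le z$. We will also use that $\log(1/y)\le 2(1-y)$ on $[1/2,1]$, with the reverse inequality on $(0,1/2]$.

The model is that of~\cite{WHS}, with $M=0$ also allowed. Each of $N$ servers stores the messages $X_1,\dots,X_K$, which are independent and uniform over $\F_q^L$. Each message has $B:=L\log q$ bits. The demand index $W$ is uniform over $[K]$. Given $W$, the side information index set $S$ is a uniform $M$-subset of $[K]\setminus\{W\}$, where $0\le M\le K-1$. For $T\subseteq[K]$ we write $X_T=(X_i)_{i\in T}$.

Knowing $(W,S)$, the user draws discrete random queries $Q_1,\dots,Q_N$. The tuple $(W,S,Q_1,\dots,Q_N)$ is independent of the messages. Server $n$ returns an answer $A_n$, which may be any function of $Q_n$ and the messages. A scheme must satisfy two conditions.
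\begin{itemize}
\item \emph{Privacy:} each $Q_n$ is independent of $W$.
\item \emph{Recoverability:} $X_W$ is determined by $W$, $S$, $X_S$, the queries and the answers.
\end{itemize}

We consider two measures of download. The \emph{entropy cost}, used in~\cite{WHS}, is $\sum_n H(A_n|Q_n)$ bits. Let $D$ be its infimum over all schemes. The \emph{capacity} is $C:=B/D$.

The \emph{length cost}, used in~\cite{TSC}, applies to schemes in which $A_n$ is a string of $\ell_n(Q_n)\ge0$ symbols of $\F_q$. It equals $\sum_n\E\,\ell_n(Q_n)$ symbols. Let $D_{\rm len}$ be its infimum, and let $C_{\rm len}:=L/D_{\rm len}$. Clearly $C_{\rm len}\le C$.

Both costs are averaged over $(W,S)$. Our lower bounds therefore also apply to the maximum over $(W,S)$.

\section{Main Results}

Put $\kappa:=K/(M+1)$ and $g:=\lceil\kappa\rceil$, and define
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{k=0}^{g-1}\binom{\kappa-1}{k}L^k,\qquad
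R_L:=\frac{L}{L+1-1/\Gamma},
\end{equation}
where $\binom{\kappa-1}{k}=\prod_{j=1}^k(\kappa-j)/j$. If $M+1$ divides $K$, then $\Gamma=(L+1)^{\kappa-1}$.

We use the following achievability result, from \cite[Thms.~1 and~3]{WHS} for $M\ge1$ and from~\cite{TSC} for $M=0$. For every $q$ and every $N\ge L+1$, there is a linear scheme of length cost $L+1-1/\Gamma$. Hence $C\ge C_{\rm len}\ge R_L$.

\begin{theorem}\label{thm:1}
For all $K$, $M$, $L$, $q$ and all $N\ge L+1$, we have $C_{\rm len}=R_L$.
\end{theorem}

The proof assigns to every downloaded symbol a small set of messages that forces its value. The symbol is then charged according to whether this set contains the demand.

\begin{theorem}\label{thm:2}
For all $N$, $K$, $M$, $L$ and $q$,
\[
D\ge(B+1)\bigl(1-(4/5)^{\kappa}\bigr).
\]
In particular, for $q=2$ and fixed $L$, the capacity $C$ tends to $L/(L+1)$ as $\kappa\to\infty$, uniformly in $N\ge L+1$.
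\end{theorem}

\begin{theorem}\label{thm:3}
There is an absolute constant $L_0$ with the following property. Let $q=2$, let $L=1$ or $L\ge L_0$, and let $N\ge L+1$. Then, for all $K$ and $M$,
\begin{equation}\label{eq:sandwich}
L+1-(L+1)^{1-\kappa}\le D\le L+1-1/\Gamma .
\end{equation}
If $M+1$ divides $K$, the two bounds coincide, and
\[
C=R_L=\Bigl(1+\frac1{L+1}+\dots+\frac1{(L+1)^{g-1}}\Bigr)^{-1}.
\]
Without the divisibility assumption, $L+1-D=(1+o(1))(L+1)^{1-\kappa}$ as $\kappa\to\infty$ with $L$ fixed.
\end{theorem}

\begin{remark}
In an $\F_q$-linear scheme, each server may send a basis of its linear combinations. The length cost is then the entropy cost divided by $\log q$. Theorem~\ref{thm:1} thus shows that $R_L$ is the linear capacity under either measure, for all parameters with $L\le N-1$.
\end{remark}

\begin{remark}
For $M=0$ and large $K$, the converse of~\cite{SJ} guarantees an overhead of about $B/(N-1)$ bits, which vanishes as $N$ grows. Theorem~\ref{thm:2} guarantees about one bit for every $N$. The one-bit bounds of~\cite{BEP,SJlen} concern the largest number of transmitted bits, and do not apply to an average or to an entropy.
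\end{remark}

\begin{remark}
The equality $C=R_L$ does not extend to all $q$. If $N\ge\lceil B\rceil+1$, one may write each message with $\lceil B\rceil$ bits and run the binary scheme. This gives $D\le\lceil B\rceil+1$. For $q\ge4$ this is less than $B+\log q$, which is the limit of $B/R_L$ as $\kappa\to\infty$. In that case $C>R_L$ for large $\kappa$.
\end{remark}

\begin{remark}
Our proof gives a very large $L_0$, which we have not tried to optimize. For $q=2$, we do not determine $C$ exactly when $2\le L<L_0$ or when $M+1$ does not divide $K$. In these cases Theorem~\ref{thm:2} leaves a gap that is exponentially small in $\kappa$. We conjecture that Theorem~\ref{thm:3} holds for every $L$.
\end{remark}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:len}

Let $\Delta:=L+1-1/\Gamma$. We must show that every scheme has length cost at least $\Delta$. We use certificates in the sense of decision tree complexity~\cite{BdW}. The counting in Step~3 extends an observation of~\cite{BEP} about retrievals that download exactly $L$ bits.

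\textbf{Step 1: Weights.} Define $\Gamma_{g-1}=1$ and
\[
\Gamma_{k-1}=1+L\,\frac{\kappa-k}{k}\,\Gamma_k,\qquad k=g-1,\dots,1 .
\]
Expanding the recursion gives $\Gamma_0=\Gamma$. Since $(\kappa-k)/k$ is positive and decreasing, downward induction gives $\Gamma_0\ge\dots\ge\Gamma_{g-1}$. For $0\le k\le g-1$, put
\begin{equation}\label{eq:ab}
b_k=\Gamma_k/\Gamma,\qquad a_{k+1}=(b_k-1/\Gamma)/L .
\end{equation}
Both sequences are nonnegative and nonincreasing, with $b_0=1$ and $a_g=0$. Moreover,
\begin{equation}\label{eq:balance}
k\,a_k=(\kappa-k)\,b_k,\qquad 1\le k\le g-1 .
\end{equation}

If $g\ge2$, we also have
\begin{equation}\label{eq:two}
2(1-b_1)\ge 1-1/\Gamma .
\end{equation}
Indeed, \eqref{eq:two} is equivalent to $2\Gamma_1\le 2+L(\kappa-1)\Gamma_1$. This is clear if $g=2$ or $L(\kappa-1)\ge2$. Otherwise $L=1$ and $2<\kappa<3$, and it follows from $\Gamma_1=\kappa/2<2$.

\textbf{Step 2: Charges.} Fix one realization $x$ of the database. Once $Q_n$ is given, each symbol of $A_n$ is a function of the database. Call $U\subseteq[K]$ a \emph{certificate} of the symbol if this function is constant on the databases that agree with $x$ on $U$. The set $[K]$ is a certificate, and so is every superset of a certificate.

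The \emph{level} of the symbol is the least $k\in\{0,\dots,g\}$ for which it has a certificate of size $\min\{k(M+1),K\}$. Fix such a certificate $U$, depending only on $n$, $Q_n$ and the position of the symbol. If $W\in U$, call the symbol \emph{inner} and charge it $1+a_k$. Otherwise call it \emph{outer} and charge it $1-b_k$. All charges are nonnegative.

By privacy, $W$ is uniform given $Q_n$. A symbol of level $1\le k\le g-1$ is therefore inner with probability $k/\kappa$, and its mean charge is $1$ by~\eqref{eq:balance}. Symbols of levels $0$ and $g$ are always charged $0$ and $1$, respectively. Thus the expected total charge is at most the length cost.

\textbf{Step 3: Every retrieval is charged at least $\Delta$.} Fix a realization of $(W,S,Q_1,\dots,Q_N)$ of positive probability. Let $T$ be the union of $S$ and the certificates of all outer symbols. Then $W\notin T$. Let $\mathcal D$ be the set of databases that agree with $x$ on $T$.

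On $\mathcal D$, the side information and the outer symbols are constant, while $X_W$ takes all $q^L$ values. By recoverability, $X_W$ is a function of the inner symbols on $\mathcal D$. So there are at least $L$ inner symbols. If there are more than $L$, the total charge is at least $L+1\ge\Delta$.

Suppose that there are exactly $L$. The decoding map from $\F_q^L$ to $\F_q^L$ is onto, hence bijective. On $\mathcal D$ the inner symbols are therefore functions of $X_W$, so $T\cup\{W\}$ is a certificate for each of them. There are two cases.

If at least two outer symbols have positive level, the total charge is at least $L+2(1-b_1)\ge\Delta$ by~\eqref{eq:two}.

Otherwise, let $k\le g-1$ be the level of the only such symbol, with $k=0$ if there is none. Then $|T\cup\{W\}|\le(k+1)(M+1)$, so every inner symbol has level at most $k+1$. By~\eqref{eq:ab}, the total charge is at least
\[
L(1+a_{k+1})+1-b_k=\Delta .
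\]
Together with Step~2, this proves the theorem.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:2} and~\ref{thm:3}}

Call a tuple $(X,A_1,\dots,A_N)$ of finitely valued random variables a \emph{$B$-bit encoding} if $X$ is uniform on $2^B\ge2$ values and is a function of $A=(A_1,\dots,A_N)$. For a function $f$ of probability distributions, $f(A_n)$ denotes its value at the law of $A_n$. Likewise, $f(A_n|Y)$ denotes its mean value at the conditional law of $A_n$ given $Y$.

We first reduce both theorems to inequalities about a single encoding. As in~\cite{SJ}, we condition on more and more messages. To accommodate the side information, we reveal a random set of messages and use the Margulis--Russo formula~\cite{Russo}.

\begin{lemma}\label{lem:red}
Let $f$ be concave with $0\le f\le H$, and let $t>0$. Suppose that every $B$-bit encoding satisfies
\begin{equation}\label{eq:hyp}
\sum_n\bigl(f(A_n)-f(A_n|X)\bigr)\ge t\Bigl(B+1-\sum_n f(A_n)\Bigr).
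\end{equation}
Then $D\ge(B+1)(1-(1+t)^{-\kappa})$.
\end{lemma}

\begin{proof}
Fix a scheme. For $T\subseteq[K]$, let
\[
G(T)=B+1-\sum_n f(A_n|Q_n,X_T).
\]
Let $G_{w,s}(T)$ be the same quantity conditioned on $(W,S)=(w,s)$. By concavity, $G_{w,s}$ is nondecreasing in $T$.

The law of $A_n$ given $(Q_n,X_T)$ does not change if we also condition on $W$, $S$ and the other queries. Privacy therefore gives, for every $w$ and $T$,
\begin{equation}\label{eq:priv}
\E[G_{W,S}(T)\mid W=w]=G(T).
\end{equation}

Suppose that $s\subseteq T$ and $w\notin T$. Given $(W,S)=(w,s)$, all the queries and $X_T$, the tuple $(X_w,A_1,\dots,A_N)$ is a $B$-bit encoding. Averaging~\eqref{eq:hyp} gives
\begin{equation}\label{eq:step}
G_{w,s}(T\cup\{w\})-G_{w,s}(T)\ge t\,G_{w,s}(T).
\end{equation}

Now let $T$ contain each index independently with probability $y$, independently of $(W,S)$. Put $T^+=T\cup\{W\}$, $T^-=T\setminus\{W\}$ and $\Phi(y)=\E\,G(T)$. The derivative of the polynomial $\Phi$ is $\sum_w\E[G(T\cup\{w\})-G(T\setminus\{w\})]$. Since $W$ is uniform, \eqref{eq:priv} yields
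\begin{align*}
\Phi'(y)/K&=\E[G_{W,S}(T^+)-G_{W,S}(T^-)],\\
\Phi(y)-y\Phi'(y)/K&=\E\,G_{W,S}(T^-).
\end{align*}
The difference in the first line is always nonnegative. We keep only the event $S\subseteq T$, which has probability $y^M$. By~\eqref{eq:step} and monotonicity,
\begin{align*}
\Phi'(y)/K&\ge t\,y^M\,\E\,G_{W,S}(T^-\cup S)\\
&\ge t\,y^M\bigl(\Phi(y)-y\Phi'(y)/K\bigr).
\end{align*}
That is, $(1+ty^{M+1})\Phi'\ge Kty^M\Phi$. Hence $\Phi(y)(1+ty^{M+1})^{-\kappa}$ is nondecreasing on $[0,1]$.

The answers are determined by the queries and all the messages, so $\Phi(1)=B+1$. Thus $\Phi(0)\le(B+1)(1+t)^{-\kappa}$. Since $f\le H$, the entropy cost is at least $B+1-\Phi(0)$.
\end{proof}

\begin{lemma}\label{lem:onebit}
For every $B$, inequality~\eqref{eq:hyp} holds with $f=H$ and $t=1/4$.
\end{lemma}

\begin{proof}
For each value $x$ of $X$, let $\hat a(x)$ be a most likely value of $A$ given $X=x$. Write its conditional probability as $(1+\theta_x)/2$. Put
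\[
\phi_x=1-H(A|X=x),\qquad I_x=\sum_n\KL(P_{A_n|X=x}\|P_{A_n}).
\]
If $\theta_x\ge0$, then $\phi_x\le1-h((1+\theta_x)/2)\le\theta_x^2$. If $\theta_x<0$, then $\phi_x\le\log(1+\theta_x)\le\frac43\theta_x$.

Take $x\ne x'$ and let $z=\theta_x+\theta_{x'}$. We claim that $\phi_x+\phi_{x'}\le\frac43z_+^2$. This is immediate when $\theta_x$ and $\theta_{x'}$ are both nonnegative or both negative. If $\theta_x\ge0>\theta_{x'}$, then $\theta_x\le1$ gives
\[
\phi_x+\phi_{x'}\le\theta_x^2+\tfrac43\theta_x\theta_{x'}
=\tfrac43\theta_xz-\tfrac13\theta_x^2\le\tfrac43z_+^2 .
\]

Since $A$ determines $X$, the vectors $\hat a(x)$ and $\hat a(x')$ differ in some coordinate $n$. The two conditional laws of $A_n$ are then at total variation distance at least $z_+/2$. The triangle inequality and Pinsker's inequality give
\[
I_x+I_{x'}\ge(\log e)\,z_+^2/4\ge z_+^2/3 .
\]
So $\phi_x+\phi_{x'}\le4(I_x+I_{x'})$. Averaging over all pairs $x\ne x'$ gives
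\[
1-H(A|X)\le4\sum_nI(A_n;X).
\]
Finally, $\sum_nH(A_n)\ge H(A)=B+H(A|X)$.
\end{proof}

Lemmas~\ref{lem:red} and~\ref{lem:onebit} give the bound of Theorem~\ref{thm:2}. The limit follows because $D\le L+1$ when $q=2$ and $N\ge L+1$.

Theorem~\ref{thm:3} requires the constant $t=L$. For one-bit messages we replace entropy by a collision probability. Comparing encodings of two different values in this way follows the Kilian--Nisan argument in secret sharing; see~\cite{BGK}.

\begin{lemma}\label{lem:gini}
The function $f(P)=2(1-\sum_aP(a)^2)$ is concave and satisfies $0\le f\le H$. For $B=1$, it satisfies~\eqref{eq:hyp} with $t=1$.
\end{lemma}

\begin{proof}
Concavity and nonnegativity are clear. Split off from $P$ an atom of mass $p<1$, and let $P'$ be the normalized remainder. Then
\begin{align*}
f(P)&=4p(1-p)+(1-p)^2f(P'),\\
H(P)&=h(p)+(1-p)H(P').
\end{align*}
So $f\le H$ by induction on the size of the support.

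Let $A^0$ and $A^1$ be independent samples of $A$ given the two values of $X$. Expanding the squares gives
\[
2f(A_n)-f(A_n|X)=2\,\PP(A^0_n\ne A^1_n).
\]
The vectors $A^0$ and $A^1$ always differ. Hence these terms sum to at least $2$, which is~\eqref{eq:hyp}.
\end{proof}

\begin{lemma}\label{lem:main}
There is an absolute constant $L_0$ such that, for every integer $L\ge L_0$ and every $N$, every $L$-bit encoding satisfies
\begin{equation}\label{eq:main}
\sum_nH(A_n)+\frac1L\sum_nI(A_n;X)\ge L+1 .
\end{equation}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Inequality~\eqref{eq:main} is~\eqref{eq:hyp} with $f=H$ and $t=B=L$. Lemmas~\ref{lem:red}, \ref{lem:gini} and~\ref{lem:main} therefore give the lower bound in~\eqref{eq:sandwich}. The upper bound is the achievability result. The two agree when $\kappa$ is an integer.

For the last assertion of Theorem~\ref{thm:3}, let $g\ge2$, and note that $0<\binom{\kappa-1}{g-1}\le1$. By Taylor's theorem with the Lagrange remainder, the terms of~\eqref{eq:Gamma} with $k\le g-2$ sum to at most $(L+1)^{\kappa-1}$. Hence
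\[
\Gamma\le(L+1)^{\kappa-1}+L^{g-1}=(1+o(1))(L+1)^{\kappa-1}.
\]
With~\eqref{eq:sandwich}, this completes the proof.\hfill$\square$

\section{Illustrative Examples}

Take $K=3$, $M=1$ and $L=2$, as in the example of~\cite{WHS}, but allow any $N\ge3$. Then $\Gamma=2$ and $\Delta=5/2$. A symbol of level $1$ has a certificate of two messages. It is charged $5/4$ if the demand is one of them, and $1/2$ otherwise. A symbol of level $2$ is charged $1$.

Let $W=1$ and $S=\{2\}$, and write $X_{i,j}$ for the $j$th symbol of $X_i$. The scheme of~\cite{WHS} has two kinds of retrievals. The first downloads, for instance,
\[
X_{1,1}+X_{2,1},\qquad X_{1,2}+X_{2,1},
\]
and is charged $5/4+5/4$. The second downloads
\[
Y,\qquad X_{1,1}+Y,\qquad X_{1,2}+Y
\]
with, for instance, $Y=X_{2,1}+X_{3,1}$. It is charged $1/2+1+1$. Both totals equal $5/2$. By Section~\ref{sec:len}, no retrieval is charged less, so $C_{\rm len}=4/5$ for every $N\ge3$.

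The entropy cost cannot be handled by counting symbols. Let $X$ have $L=3$ bits, and let seven servers each report whether $X$ equals one particular nonzero value. This encoding has seven nontrivial answers, yet its total entropy is $7h(1/8)\approx3.80<L+1$.

Finally, the constant $1/L$ in~\eqref{eq:main} cannot be lowered. Let $Z$ be a bit of any bias, independent of $X\in\F_2^L$. Take as answers $Z$ and the sum of $Z$ with each of the $L$ bits of $X$. Then $\sum_nH(A_n)=L+H(Z)$ and $\sum_nI(A_n;X)=L(1-H(Z))$, so equality holds for every bias.

\appendix

We prove Lemma~\ref{lem:main} by contradiction. We first show that a counterexample contains $L$ answers that are nearly fair bits. We then use the fact that $X$ has only $2^L$ values to bound the contribution of the other answers. Throughout, $L$ is large, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In particular, they do not depend on $N$ or on the alphabets.

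We need the Kolmogorov--Rogozin inequality~\cite{Rog,Ess}. For a real random variable $\xi$, let $\rho(\xi,l)=\sup_z\PP(z\le\xi\le z+l)$. There is an absolute constant $c$ such that, for independent $\xi_n$ and any $0<l_n\le l$,
\begin{equation}\label{eq:KR}
\rho\Bigl(\sum_n\xi_n,\,l\Bigr)\le
c\,l\Bigl(\sum_nl_n^2\bigl(1-\rho(\xi_n,l_n)\bigr)\Bigr)^{-1/2}.
\end{equation}

\subsection{Notation}

Discard the constant $A_n$, and let $m=2^L$. Let $P$ be the law of $A$ and $\pi_n$ the law of $A_n$, and put $H_n=H(A_n)$. Write $\pi_{\cG}$ for the product of the $\pi_n$ over $n\in\cG$, and $\pi=\pi_{[N]}$. The subscript $-n$ stands for $[N]\setminus\{n\}$. Define
\[
\eta=\sum_nH_n-L,\qquad \epsilon=H(A|X),\qquad \tau=\KL(P\|\pi).
\]
Since $H(A)=L+\epsilon$, we have $\eta=\epsilon+\tau$. The failure of~\eqref{eq:main} can be written in either of the equivalent forms
\begin{align}
\sum_nI(A_n;X)&<L(1-\eta),\label{eq:fail1}\\
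\sum_nH(A_n|X)&>(L+1)\eta .\label{eq:fail2}
\end{align}
The first gives $\eta<1$. The second gives $N\ge L+2$, because $H(A_n|X)\le\epsilon\le\eta$.

Label the two most likely values of $A_n$ by $0$ and $1$, with probabilities $p_n\ge p_n'>0$. Put
\[
\beta_n=1-p_n,\qquad d_n=(p_n-\tfrac12)_+ .
\]
We have $H_n\ge2\beta_n$. This follows from $H_n\ge h(p_n)$ if $p_n\ge1/2$, and from $H_n\ge\log(1/p_n)$ otherwise.

Let $\omega(a)=mP(a)$. For $a$ in the support of $P$, this is the conditional probability of $a$ given the value of $X$ that it determines. Hence
\[
\omega\le1,\qquad \epsilon=\E\log(1/\omega(A)).
\]
Finally, for any distribution $P'$, the negative part of $\log(P(A)/P'(A))$ has mean at most $1$, since $\log z\le z$. Therefore
\begin{equation}\label{eq:pos}
\E\Bigl(\log\frac{P(A)}{P'(A)}\Bigr)_+\le\KL(P\|P')+1 .
\end{equation}

\subsection{The Total Bias Is Bounded}

We show that
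\begin{equation}\label{eq:bias}
\sum_nd_n^2\beta_n=O(1).
\end{equation}

The nonnegative variable $\log(1/\omega(A))+|\log(P(A)/\pi(A))|$ has mean at most $\epsilon+\tau+2<3$. So it is at most $6$ on a set of $P$-probability at least $1/2$. On this set, $\pi(a)\ge2^{-6}P(a)$ and $|\log(1/\pi(a))-L|\le6$.

Under $\pi$, the variables $\xi_n=\log(1/\pi_n(a_n))$ are independent. We have just shown that $\rho(\sum_n\xi_n,12)\ge2^{-7}$. This remains true if we omit the summands with $d_n=0$.

If $d_n>0$, the value of $\xi_n$ at $a_n=0$ is separated from its other values by at least $\log(p_n/\beta_n)\ge\log(1+2d_n)>d_n$. Hence $\rho(\xi_n,d_n)\le p_n$. Applying~\eqref{eq:KR} with $l=12$ and $l_n=d_n$ gives~\eqref{eq:bias}.

\subsection{The Answers Are Nearly Independent}

We show that
\begin{equation}\label{eq:tau}
\tau=O(L^{-1/2}).
\end{equation}

Fix a value $x$ of $X$. Let $\hat a=\hat a(x)$ be a most likely value of $A$ given $X=x$, and let $p=\omega(\hat a)$. Put $w_x=1-h(p)$ if $p>1/2$, and $w_x=0$ otherwise. In both cases $w_x\ge1-H(A|X=x)$, so $\E\,w_X\ge1-\epsilon$. We claim that, for every $n$,
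\begin{equation}\label{eq:local}
\KL(P_{A_n|X=x}\|\pi_n)\ge w_x\log\frac1{\pi_n(\hat a_n)}-12\,d_n\beta_n .
\end{equation}

We may assume $p>1/2$. For $y\le p$, let
\[
\varphi(y)=p\log\frac py+(1-p)\log\frac{1-p}{1-y},
\]
and let $\varphi(y)=0$ for $y>p$. Then $\varphi(1/2)=w_x$. Since $\PP(A_n=\hat a_n|X=x)\ge p$, data processing bounds the left side of~\eqref{eq:local} below by $\varphi(y)$ at $y=\pi_n(\hat a_n)$.

On $(0,1/2]$, the derivative of $\varphi(y)-w_x\log(1/y)$ is
\[
(\log e)\Bigl(\frac{1-p}{1-y}-\frac{p-w_x}{y}\Bigr).
\]
It is nonpositive, because $p-w_x=h(p)-(1-p)\ge1-p$. The function vanishes at $1/2$, so~\eqref{eq:local} holds when $y\le1/2$.

If $y>1/2$, then $y=p_n$. The difference $w_x\log(1/y)-\varphi(y)$ is at most $\log(1/p_n)\le2\beta_n$. It is also at most $w_x-\varphi(y)\le3d_n$, because $\varphi'\ge-3$ on $[1/2,1)$. Since $d_n+\beta_n=1/2$, we have $3\min(d_n,\beta_n)\le12d_n\beta_n$. This proves~\eqref{eq:local}.

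We have $\sum_n\beta_n\le(L+1)/2$. By~\eqref{eq:bias} and the Cauchy--Schwarz inequality, $\sum_nd_n\beta_n=O(\sqrt L)$. Also,
\[
w_x\log\frac1{\pi(\hat a(x))}\ge w_xL-m\,\pi(\hat a(x)).
\]
The last term has mean at most $1$, because the points $\hat a(x)$ are distinct. Summing~\eqref{eq:local} over $n$ and averaging over $x$ gives
\[
\sum_nI(A_n;X)\ge L(1-\epsilon)-O(\sqrt L).
\]
Comparing this with~\eqref{eq:fail1} proves~\eqref{eq:tau}.

\subsection{At Least $L$ Answers Are Far from Constant}

Let $\sigma_0=2^{-10}$, and define $\beta_*$ by $\log(1/(2\beta_*))=8/\sigma_0$. Let $\cJ=\{n:\beta_n<\beta_*\}$. We show that at least $L$ indices lie outside $\cJ$.

Consider any $\cG\subseteq\cJ$ with $\sum_{\cG}\beta_n\le\sigma_0$. Write $U=A_{\cG}$, and let $V$ consist of the other answers. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_vP(v)\,\KL(P_{U|V=v}\|\pi_{\cG})\le\tau .
\end{equation}
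Call $v$ \emph{good} if $P(U=0|v)\ge1/2$, and \emph{bad} otherwise. Under $\pi_{\cG}$, the event $U\ne0$ has probability at most $\sigma_0$. For a bad $v$, the divergence in~\eqref{eq:chain} is therefore at least $\frac12\log(1/\sigma_0)-1=4$. Hence
\begin{equation}\label{eq:bad}
\PP(V\text{ is bad})\le\tau/4 .
\end{equation}
For a good $v$, the bound $\omega\le1$ at the point $(0,v)$ gives
\begin{equation}\label{eq:good}
mP(v)\le1/P(U=0|v)\le2 .
\end{equation}

Suppose first that $\sum_{\cJ}\beta_n>\sigma_0$. Since $\beta_*<\sigma_0/2$, we can choose $\cG$ with $\sigma_0/2\le\sum_{\cG}\beta_n\le\sigma_0$. Then $\pi(U\ne0)\ge1-e^{-\sigma_0/2}\ge\sigma_0/3$. By Pinsker's inequality, \eqref{eq:tau} and~\eqref{eq:bad}, the event $\{U\ne0,\ V\text{ good}\}$ has $P$-probability at least $\sigma_0/4$ for large $L$.

On this event, $\pi_{\cG}(U)<\beta_*$, and $\omega(A)\le2P(U|V)$ by~\eqref{eq:good}. So
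\[
\log\frac1{\omega(A)}\ge\frac8{\sigma_0}-\log\frac{P(U|V)}{\pi_{\cG}(U)} .
\]
Integrate over the event, and use~\eqref{eq:pos} with $P'=\pi_{\cG}\times P_V$ together with~\eqref{eq:chain}. This gives $\epsilon\ge2-(\tau+1)$, which contradicts $\eta<1$.

Thus $\sum_{\cJ}\beta_n\le\sigma_0$, and we may take $\cG=\cJ$. For a good $v$, \eqref{eq:good} gives $\log(mP(v))\le2P(U\ne0|v)$. For a bad $v$, we use $\log(mP(v))\le L$. By~\eqref{eq:bad},
\[
\sum_{\cJ}H_n-\eta\le L-H(V)\le2\sum_{\cJ}\beta_n+L\tau/4 .
\]
For $n\in\cJ$ we have $H_n\ge\beta_n\log(1/\beta_n)\ge4\beta_n$. It follows that
\[
\sum_{\cJ}H_n\le2\eta+L\tau/2 .
\]
If at most $L-1$ indices were outside $\cJ$, we would get
\[
\sum_nH(A_n|X)\le(L-1)(\eta-\tau)+2\eta+\frac{L\tau}2\le(L+1)\eta ,
\]
contrary to~\eqref{eq:fail2}.

\subsection{These Answers Are Nearly Fair Bits}

Fix a set $\cC$ of exactly $L$ indices outside $\cJ$. By~\eqref{eq:bias}, $\sum_{\cC}d_n^2=O(1)$. Let
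\[
\gamma_n=\frac12\log\frac1{4p_np_n'}\ge0 .
\]
This is the divergence from the uniform law on $\{0,1\}$ to $\pi_n$. We claim that, for $n\in\cC$,
\begin{equation}\label{eq:Hgamma}
H_n\ge1+2\beta_*\gamma_n-7d_n^2 .
\end{equation}

Start from $H_n\ge p_n\log(1/p_n)+\beta_n\log(1/p_n')$. If $p_n\le1/2$, the right side is at least $1+\gamma_n$. If $p_n>1/2$, it equals
\[
h(p_n)+2\beta_n\gamma_n-\beta_n\log\frac1{4p_n\beta_n}.
\]
Here $h(p_n)\ge4p_n\beta_n=1-4d_n^2$. The subtracted term is at most $(\log e)\,d_n^2/p_n\le3d_n^2$. This proves~\eqref{eq:Hgamma}.

Summing~\eqref{eq:Hgamma} over $\cC$ and using $\sum_nH_n<L+1$, we obtain
\begin{equation}\label{eq:core}
\sum_{n\in\cC}\gamma_n=O(1),\qquad \sum_{n\notin\cC}H_n=O(1).
\end{equation}
With $z_n=\frac12\ln(p_n/p_n')$, we have
\[
2^{\gamma_n}\ge\frac{p_n+p_n'}{2\sqrt{p_np_n'}}=\cosh z_n\ge1+z_n^2/2 .
\]
So $z_n^2=O(\gamma_n)$ for $n\in\cC$. By the Cauchy--Schwarz inequality,
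\begin{equation}\label{eq:ratio}
\sum_{n\in\cC}\log(p_n/p_n')=O(\sqrt L).
\end{equation}

\subsection{The Remaining Answers}

Let $\bar\cC=[N]\setminus\cC$, and let $n_0$ maximize $\beta_n$ over $\bar\cC$. Put
\[
\cR=\bar\cC\setminus\{n_0\},\qquad \sigma=\sum_{n\in\cR}\beta_n .
\]
By~\eqref{eq:core}, the number $\alpha:=\pi_{\bar\cC}(0)\ge2^{-\sum_{\bar\cC}H_n}$ is $\Omega(1)$.

Define $\tau_n=\eta-H(A_n|X)$. Bounding $H(A_n|X)$ by $H_n$ for $n\in\cR$, we deduce from~\eqref{eq:fail2} that
\begin{equation}\label{eq:final}
\tau_{n_0}+\sum_{n\in\cC}\tau_n<\sum_{n\in\cR}H_n .
\end{equation}
We will contradict this inequality.

Let $\mu$ be a positive function on the product alphabet of $A_{-n}$. Let $\mu^*$ be the largest sum of $\mu$ over a set of at most $m$ points. Then
\begin{equation}\label{eq:quant}
\tau_n\ge\E\log\frac{\mu(A_{-n})}{\pi_{-n}(A_{-n})}-\log\mu^* .
\end{equation}
To see this, fix the value of $A_n$, so that $X$ is a function of $A_{-n}$. Let $\nu(x)$ be the largest value of $\mu$ on the points mapped to $x$, or $0$ if there are none. Then $\sum_x\nu(x)\le\mu^*$ and $\nu(X)\ge\mu(A_{-n})$. Gibbs' inequality, averaged over $A_n$, gives
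\[
H(X|A_n)\le\E\log(\mu^*/\mu(A_{-n})).
\]
Since $\tau_n=\sum_{j\ne n}H_j-H(X|A_n)$, this proves~\eqref{eq:quant}.

\subsubsection{The indices $n\in\cC$}
Take $\mu=\pi_{-n}$. Then $\tau_n\ge-\log\mu^*\ge1-\mu^*$. So it suffices to bound below the $\pi_{-n}$-mass outside an arbitrary set $\mathcal S$ of at most $m$ points.

There are $m/2$ vectors in $\{0,1\}^{\cC\setminus\{n\}}$. At most $m/3$ of them have three or more extensions in $\mathcal S$. The set $\mathcal E$ of the other vectors has uniform measure at least $1/3$. By data processing,
\[
\frac13\log\frac1{\pi_{\cC\setminus\{n\}}(\mathcal E)}-1\le\sum_{j\in\cC}\gamma_j .
\]
Thus $\pi_{\cC\setminus\{n\}}(\mathcal E)=\Omega(1)$ by~\eqref{eq:core}.

Under $\pi_{\bar\cC}$, the zero vector has mass $\alpha$. For each $j\in\bar\cC$, the event that $j$ is the only nonzero coordinate has mass at least $\alpha\beta_j$. These events are disjoint, and two points meet at most two of them. By the choice of $n_0$, any two points therefore miss mass at least $\alpha\sigma$. Applying this to each vector of $\mathcal E$ gives
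\begin{equation}\label{eq:taun}
\tau_n=\Omega(\sigma)\qquad\text{for all }n\in\cC .
\end{equation}

\subsubsection{The index $n_0$}
Take $\mu=\max(\pi_{-n_0},\vartheta)$, where $\vartheta=\pi_{\cR}(0)\prod_{\cC}p_n'$. The $m$ points of $\{0,1\}^{\cC}\times\{0\}^{\cR}$ all have $\pi_{-n_0}$-mass at least $\vartheta$. So the $m$ largest values of $\mu$ are those of $\pi_{-n_0}$, and $\mu^*\le1$.

The logarithm inside the expectation in~\eqref{eq:quant} is always nonnegative. When $A_{\cR}\ne0$, which has probability at most $\sigma$, we bound it below by
\[
\log\frac{\pi_{\cR}(0)}{\pi_{\cR}(A_{\cR})}-\sum_{n\in\cC}\log\frac{p_n}{p_n'} .
\]
The first term vanishes when $A_{\cR}=0$, and its mean is $\sum_{\cR}(H_n-\log(1/p_n))$. For $n\in\cR$ we have $p_n\ge\alpha$, so $\log(1/p_n)=O(\beta_n)$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:tau0}
\tau_{n_0}\ge\sum_{n\in\cR}H_n-O(\sqrt L)\,\sigma .
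\end{equation}

Adding~\eqref{eq:tau0} and the $L$ bounds~\eqref{eq:taun}, we get
\[
\tau_{n_0}+\sum_{n\in\cC}\tau_n\ge\sum_{n\in\cR}H_n+\bigl(\Omega(L)-O(\sqrt L)\bigr)\sigma .
\]
For large $L$ this contradicts~\eqref{eq:final}, which proves Lemma~\ref{lem:main}.\hfill$\square$

\end{document}
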